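# SHARP LOWER BOUNDS FOR THE INTEGRATED SQUARED ERROR OF AN OPTIMALLY SHIFTED KERNEL ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f_n$ be a kernel estimator of a square integrable density $f$, formed with nonrandom square integrable kernels whose Fourier transforms tend to 1. We study

$$S_n=E\inf_a\int|f_n(x)-f(x-a)|^2dx .$$

Asymptotically, $S_n$ is at least $1-\pi/4$ times the Watson–Leadbetter bound, and at least $1-\sqrt\pi/2$ times the mean integrated squared error at the best nonrandom shift. Both constants are attained by an explicit density, with signed kernels that depend on it. In contrast, the optimal random shift gains nothing to first order over the best nonrandom one if the kernels are bounded in $L^1$, or if $f'\in L^2$. When these two conditions are both relaxed by arbitrarily slowly growing factors, the extreme constants can be reached along a subsequence.

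## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f\in L^2(\mathbf R)$, and let $K_n\in L^2(\mathbf R)$ be a real nonrandom kernel. Put

$$f_n(x)=\frac1n\sum_{j=1}^nK_n(x-X_j),\qquad \mathrm{ISE}_n(a)=\int|f_n(x)-f(x-a)|^2dx .$$

We write $\varphi_g(t)=\int e^{itx}g(x)dx$, in Plancherel's sense when necessary, and $\varphi=\varphi_f$.

Takeuchi [12], following Blackman [2] and Heathcote [6], studied the location shift $a_n$ that minimizes $\mathrm{ISE}_n(a)$. He proved its asymptotic normality for even kernels with small bias, assuming

$$\varphi_{K_n}(t)\to1\quad\text{for each }t,\tag{1.1}$$

$$\sup_n\|K_n\|_1<\infty,\tag{1.2}$$

$$\int t^2|\varphi(t)|dt<\infty .\tag{1.3}$$

In his simulation the shift reduced the error to 58% of its value for $n=50$, and to 62% for $n=100$. We determine how large such a reduction can be in large samples.

Three risks will be compared:

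$$S_n=E\inf_a\mathrm{ISE}_n(a),\qquad M_n=\inf_aE\,\mathrm{ISE}_n(a),\qquad W_n=\frac1{2\pi}\int\frac{|\varphi|^2(1-|\varphi|^2)}{1+(n-1)|\varphi|^2}\,dt .$$

If $\varphi_{K_n}\ge0$, then $M_n$ is the usual mean integrated squared error, because

$$E\,\mathrm{ISE}_n(a)-E\,\mathrm{ISE}_n(0)=\frac1\pi\int\varphi_{K_n}|\varphi|^2(1-\cos at)\,dt .$$

Watson and Leadbetter [14] showed that $W_n$ is the least mean integrated squared error over all kernels, including those that depend on $f$. A nonrandom shift can be absorbed in the kernel, so $M_n\ge W_n$. This argument does not apply to $S_n$.

Further bounds for unshifted estimators are given by Davis [4], Chacón, Montanero and Nogales [3] and, in $L^1$, Devroye [5]. Stone [11] and Marron and Härdle [8] proved that the integrated squared error is equivalent to its mean, uniformly over smoothing parameters. Their results do not cover the translates of a rough density, for which we shall see that the equivalence can fail. Closest in mechanism is the analysis by Balanov, Huleihel and Bendory [1] of pure noise aligned with a template. For their regular templates in dimension $d$, alignment captures noise of size $\sqrt{2\log d}$ out of $\sqrt d$. In our examples it captures a fixed proportion. We know of no earlier lower bound for $S_n$ over general densities and kernels.

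In Section 2 we prove, for every $f\in L^2$ and under (1.1) alone, that

$$\liminf_{n\to\infty}\frac{S_n}{W_n}\ge1-\frac\pi4=0.2146\ldots,\qquad\liminf_{n\to\infty}\frac{S_n}{M_n}\ge1-\frac{\sqrt\pi}2=0.1137\ldots\tag{1.4}$$

In Section 3 we construct a density for which each constant is a limit, for suitable kernels. A second construction reaches the constants along a subsequence, although $\|K_n\|_1$ grows arbitrarily slowly and $f$ misses the condition $f'\in L^2$ by arbitrarily little. In Section 4 we show that (1.1), together with either (1.2) or $f'\in L^2$, forces $S_n/M_n\to1$. Under (1.2) this needs neither smoothness nor boundedness of $f$. Section 5 treats the normal kernel with a random window width, and shows that the relative efficiency simulated in [12] tends to 1 for every $f\in L^2$.

## 2. Lower Bounds for the Minimum of $\mathrm{ISE}_n(a)$

The $L^2$ norm is written $\|\cdot\|$, and $|H|$ is the Lebesgue measure of a set $H$. The letter $C$ denotes absolute constants unless we say otherwise.

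Since $\mathrm{ISE}_n(a)$ is continuous in $a$, $S_n$ is the infimum of $E\,\mathrm{ISE}_n(A)$ over real measurable functions $A$ of the sample. Given $A$, let $A'$ have the same law and be independent of the sample. With $c_n(t)=n^{-1}\sum_je^{itX_j}$, put

$$k=\varphi_{K_n},\qquad Z=\sqrt n\,(c_n-\varphi),\qquad U=e^{itA},\qquad U'=e^{itA'},\qquad u=EU,$$

$$s(t)=E|kc_n-\varphi U|^2,\qquad r(t)=E|kc_n-\varphi U'|^2 .$$

Parseval's relation gives

$$E\,\mathrm{ISE}_n(A)=\frac1{2\pi}\int s,\qquad R:=E\,\mathrm{ISE}_n(A')=\frac1{2\pi}\int r\ \ge M_n.\tag{2.1}$$

Expanding the squares, we find

$$r=r_1^2+r_2^2+r_3^2,\qquad r-s=\frac2{\sqrt n}\mathrm{Re}\big[k\bar\varphi\,E(Z\bar U)\big],\tag{2.2}$$

where

$$r_1=|\varphi||k-u|,\qquad r_2=|k|\sqrt{(1-|\varphi|^2)/n},\qquad r_3=|\varphi|\sqrt{1-|u|^2}.$$

Let $w(t)$ be the integrand of $W_n$. It equals $\min_{\lambda\in\mathbf C}E|\lambda c_n-\varphi|^2$ and is at most $1/n$. Finally, let $\zeta$ be a standard complex normal variable, so that $E|\zeta|^2=1$ and $E|\zeta|=\sqrt\pi/2$.

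We begin with two lemmas. The first rests on a gamma function inequality going back to G. N. Watson [13], whose proof we include.

**LEMMA 2.1.** *For every $y\in\mathbf C$, $\mathrm{Var}\,|y+\zeta|\ge1-\pi/4$.*

**PROOF.** The noncentral chi-square representation shows that $|y+\zeta|^2$ is a gamma variable with random shape $N+1$, where $N$ is Poisson with mean $|y|^2$. Hence $E|y+\zeta|=E\sqrt{\gamma_N}$, where $\gamma_m=\{\Gamma(m+3/2)/m!\}^2$.

Let $c=\pi/4$. We have $\gamma_0=c$ and $\gamma_m/\gamma_{m-1}=(1+1/(2m))^2$. Moreover,

$$(m-1+c)\Big(1+\frac1{2m}\Big)^2-(m+c)=\frac{(\pi-3)m-(1-c)}{4m^2}>0\qquad(m\ge2).$$

Thus $\gamma_m/(m+c)$ increases for $m\ge1$, and it tends to 1 by Stirling's formula. So $\gamma_m\le m+c$ for all $m\ge0$. Jensen's inequality gives $(E|y+\zeta|)^2\le|y|^2+c$, while $E|y+\zeta|^2=|y|^2+1$. ∎

**LEMMA 2.2.** *For $0<\varepsilon<1/10$ there is $\eta\in(0,1)$, depending only on $\varepsilon$, with the following property. If $n\ge1/\eta$, $|\varphi(t)|\le\eta$ and $|\varphi(2t)|\le\eta$, then $Z(t)$ and $\zeta$ can be coupled so that $E|Z(t)-\zeta|^2\le\varepsilon^2$. Consequently*

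$$\mathrm{Var}\,|y+Z(t)|\ge1-\pi/4-\varepsilon\qquad\text{for all }y\in\mathbf C.\tag{2.3}$$

**PROOF.** Take any sequence of triples $(n,f,t)$ along which $n\to\infty$, $\varphi(t)\to0$ and $\varphi(2t)\to0$. Then $E|Z|^2=1-|\varphi(t)|^2\to1$ and $EZ^2=\varphi(2t)-\varphi(t)^2\to0$. The variables $e^{itX_j}$ are bounded, so $Z$ converges in law to $\zeta$ by Lindeberg's theorem. In Skorohod's representation the convergence also holds in mean square, because the second moments converge. This proves the first assertion.

The standard deviations of $|y+Z|$ and $|y+\zeta|$ then differ by at most $\varepsilon$. Now (2.3) follows from Lemma 2.1 and $2\sqrt{1-\pi/4}<1$. ∎

**THEOREM 2.1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $n\ge C_\varepsilon$, all densities $f\in L^2$ and all $K_n\in L^2$,*

$$S_n\ge\Big(1-\frac\pi4-\varepsilon\Big)W_n-\frac{C_\varepsilon\|f\|^2}n,\tag{2.4}$$

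$$S_n\ge\Big(1-\frac{\sqrt\pi}2-\varepsilon\Big)M_n-\frac{C_\varepsilon\|f\|^2}n.\tag{2.5}$$

*If $f$ is fixed and (1.1) holds, then $nM_n\to\infty$ and (1.4) holds.*

**PROOF.** We may take $\varepsilon<1/10$. Let $\eta$ be as in Lemma 2.2, let $C_\varepsilon=6/\eta^2$, and fix $A$. By Parseval's relation, the set

$$H=\{t:|\varphi(t)|>\eta\text{ or }|\varphi(2t)|>\eta\}$$

has measure at most $3\pi\|f\|^2/\eta^2$.

Let $t\notin H$. Minimizing over $|k|$ and using (2.3), we get

$$s\ge E(|k||c_n|-|\varphi|)^2\ge|\varphi|^2\frac{\mathrm{Var}|c_n|}{E|c_n|^2}=\frac{|\varphi|^2\,\mathrm{Var}|\sqrt n\varphi+Z|}{1+(n-1)|\varphi|^2}\ge\Big(1-\frac\pi4-\varepsilon\Big)w .$$

Since $w\le1/n$ on $H$, integration gives (2.4).

For (2.5), let $\rho(t)$ be the modulus of the correlation coefficient of $Z$ and $U$, taken to be 0 if either is constant. By (2.2), $r-s\le2\rho r_2r_3$. If $t\notin H$ and $\lambda\in\mathbf C$, then $|U|=1$ implies

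$$E|Z-\lambda(U-u)|^2\ge E(|Z+\lambda u|-|\lambda|)^2\ge1-\pi/4-\varepsilon .$$

The minimum of the left side over $\lambda$ is $(1-|\varphi|^2)(1-\rho^2)$. Hence $\rho^2\le\pi/4+\varepsilon$, and

$$r-s\le(\sqrt\pi/2+\varepsilon)\,r\qquad(t\notin H).$$

For $t\in H$ we use $|k|r_3\le(1+|k-u|)r_3\le r_3+r_1$, which gives

$$r-s\le\frac{2(r_1+r_3)}{\sqrt n}\le\frac r2+\frac4n .$$

Integrating these two bounds and using (2.1), we obtain (2.5).

Under (1.1), Fatou's lemma gives $2\pi nM_n\ge\int|k|^2(1-|\varphi|^2)\to\infty$. So (2.5) implies the second part of (1.4), and hence $nS_n\to\infty$. The last term of (2.4) is therefore $o(S_n)$, and the first part follows. ∎

## 3. Densities Which Attain the Lower Bounds

The proof of (2.4) allowed every frequency a phase of its own, although only one real number $a$ is available. We now show that nothing was lost. The tools are Riesz products and the classical fact that one translation can nearly prescribe the phases at very lacunary frequencies (see Zygmund [15]). The factor $\pi/4$ comes from replacing a complex normal variable by its phase, as it does in complex quadratic optimization [10].

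Let $\Lambda(t)=\max(1-|t|,0)$ and $p_j=1/(j(j+1))$. Let $g_j(x)=j(1-\cos(x/j))/(\pi x^2)$ be the density with characteristic function $\Lambda(jt)$. Divide the positive integers into consecutive blocks $I_1,I_2,\dots$ of sizes $m_1,m_2,\dots$. Take numbers $\alpha_j$ and $\omega_l$ with

$$0<\alpha_j\le\tfrac12,\qquad x_j:=2m_j\alpha_j^2\le2,\qquad\omega_1\ge2,\qquad3\le\omega_{l+1}/\omega_l\to\infty .$$

We define

$$f(x)=\sum_{j\ge1}p_j\,g_j(x)\prod_{l\in I_j}(1+2\alpha_j\cos\omega_lx).\tag{3.1}$$

By induction, $\omega_l-2\sum_{i<l}\omega_i\ge2$. So the finite sums of the $\omega_l$ with coefficients $0,\pm1$ are at least 2 apart. For $\nu\ge1$, let $B_{j,\nu}$ be the union of the intervals $(\lambda-1/j,\lambda+1/j)$, where $\lambda$ runs through the signed sums of $\nu$ distinct frequencies from block $j$.

Expanding the products gives $\varphi$ explicitly. It equals $\sum_jp_j\Lambda(jt)$ on $[-1,1]$, equals $p_j\alpha_j^\nu\Lambda(j(t-\lambda))$ on each interval of $B_{j,\nu}$, and vanishes elsewhere. In particular, $f$ is an even density. The numbers $q_{j,\nu}=(2\pi)^{-1}\int_{B_{j,\nu}}\varphi^2$ satisfy

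$$q_{j,1}=\frac{p_j^2x_j}{3\pi j},\qquad q_{j,\nu}=\frac{p_j^2}{3\pi j}\binom{m_j}\nu(2\alpha_j^2)^\nu\le q_{j,1}\frac{x_j^{\nu-1}}{\nu!}.\tag{3.2}$$

Hence $f\in L^2$.

**LEMMA 3.1.** *Fix $0<\beta\le1$, and let $n\to\infty$ through some sequence. For each $n$ let $\mathcal J$ be a nonempty set of positive integers, with $J=\min\mathcal J\to\infty$. Put*

$$B=\bigcup_{j\in\mathcal J}B_{j,1},\qquad q=\sum_{j\in\mathcal J}q_{j,1},\qquad l_0=\min I_J,\qquad\omega=\omega_{l_0}.$$

*Let $\varphi_{K_n}=\beta\sqrt n\,\varphi1_B+k_0$, where $k_0\in L^2$ is even, takes values in $[0,1]$ and vanishes on $B$. Suppose that*

(i) $\sqrt n\sup_B\varphi\to0$,

(ii) $\int k_0^2\,dt=o(nq)$,

(iii) $\int_{B^c}\{(1-k_0)^2+\min(1,t^2/\omega^2)\}\varphi^2dt=o(q)$.

*Then*

$$W_n\sim q,\qquad M_n\sim(1+\beta^2)q,\qquad S_n\le(1+\beta^2-\beta\sqrt\pi+o(1))\,q.\tag{3.3}$$

**PROOF.** By (i), we have $w\sim\varphi^2$ and $E|kc_n-\varphi|^2\sim(1+\beta^2)\varphi^2$ uniformly on $B$. Off $B$,

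$$w\le E|kc_n-\varphi|^2\le k_0^2/n+(1-k_0)^2\varphi^2,\tag{3.4}$$

and the integral of the right side over $B^c$ is $o(q)$. As $k\ge0$, the first two assertions follow.

To construct the shift, write $Z(\omega_l)=|Z(\omega_l)|e^{i\psi_l}$ and start from $A_{l_0-1}=0$. For $l\ge l_0$, let $A_l$ be the point of $[A_{l-1},A_{l-1}+2\pi/\omega_l)$ at which $e^{i\omega_lA_l}=e^{i\psi_l}$. The limit $A=\lim_lA_l$ satisfies

$$0\le A\le3\pi/\omega,\qquad0\le A-A_l\le3\pi/\omega_{l+1}.$$

Thus $|e^{itA}-1|\le3\pi\min(1,|t|/\omega)$. Together with (3.4) and (iii), this gives $\int_{B^c}s=o(q)$.

Now let $t\in B$ be positive, so that $|t-\omega_l|<1/J$ for some $l\ge l_0$. Uniformly in such $t$,

$$|e^{itA}-e^{i\psi_l}|\le\frac{3\pi}\omega+\frac{3\pi\omega_l}{\omega_{l+1}}\to0,\qquad E|Z(t)-Z(\omega_l)|^2\le2\{1-\varphi(t-\omega_l)\}\to0 .$$

Therefore

$$\frac{kc_n-\varphi U}{\varphi}=\beta\sqrt n\,\varphi(t)+\beta Z(t)-e^{itA}$$

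differs from $(\beta|Z(\omega_l)|-1)e^{i\psi_l}$ by $o(1)$ in mean square. Lemma 2.2 applies at $\omega_l$, by the Riemann–Lebesgue lemma. Hence, uniformly,

$$s(t)/\varphi(t)^2\to E(\beta|\zeta|-1)^2=1+\beta^2-\beta\sqrt\pi .$$

Since $s$ is even, this proves the last assertion. ∎

For $\beta=\sqrt\pi/2$, (3.3) gives $S_n/W_n\le1-\pi/4+o(1)$. For $\beta=1$, it gives $S_n/M_n\le1-\sqrt\pi/2+o(1)$. Theorem 2.1 supplies the reverse inequalities. So the limits in the next two theorems follow once we check (1.1) and (i)–(iii).

**THEOREM 3.1.** *Let $f$ be given by (3.1) with $m_j=4^j$, $\alpha_j=2^{-j}/j$ and $\omega_l=(l+1)!$. There are two sequences of even kernels in $L^2$, satisfying (1.1) and $\varphi_{K_n}\ge0$, for which respectively*

$$\lim_{n\to\infty}\frac{S_n}{W_n}=1-\frac\pi4,\qquad\lim_{n\to\infty}\frac{S_n}{M_n}=1-\frac{\sqrt\pi}2 .$$

**PROOF.** Here $x_j=2/j^2$. By (3.2), $q_{j,1}\asymp j^{-7}$, and $q_{j,\nu}\le j^{-9}2^\nu/\nu!$ for $\nu\ge2$.

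For large $n$, define $J$ by $4^J\le n<4^{J+1}$, and take $\mathcal J=\{J,J+1,\dots\}$. Then $q\asymp J^{-6}$. Also $\sqrt n\sup_B\varphi\le2J^{-3}$, which gives (i).

Let $k_0$ be the indicator of

$$H=[-J,J]\ \cup\bigcup_{j\le J-\sqrt J}B_{j,1}\ \cup\bigcup_{\nu\ge2,\ j\nu\le J/2}B_{j,\nu}.$$

Since $l_0>4^{J-1}$, every $t\in H$ satisfies $|t|\le2\omega_{l_0-1}\le8\cdot4^{-J}\omega$. In particular $H$ does not meet $B$. Condition (1.1) holds because $H\supset[-J,J]$.

We have $|B_{j,1}|\le4^{j+1}$ and $|B_{j,\nu}|\le2\cdot8^{j\nu}$. Therefore

$$|H|/n\le C4^{-J}\big(J+4^{J-\sqrt J}+J^28^{J/2}\big)=o(J^{-6}),$$

which is (ii). The contribution of $H$ to (iii) is $O(16^{-J})$. That of the rest of $B^c$ is at most

$$C\sum_{J-\sqrt J<j<J}j^{-7}+C\sum_{\nu\ge2}\frac{2^\nu}{\nu!}\sum_{j>J/(2\nu)}j^{-9}=O(J^{-13/2})+O(J^{-8}).$$

This proves (iii). ∎

This density is very rough: its risk $W_n$ has order $(\log n)^{-6}$. Along a subsequence, much more regularity is possible.

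**THEOREM 3.2.** *Let $1\le b_n\to\infty$, and let $\ell\ge0$ be a bounded measurable function with $\ell(t)\to0$ as $|t|\to\infty$. There is a bounded continuous even density $f$ with*

$$\int t^2\ell(t)|\varphi(t)|^2dt<\infty,\tag{3.5}$$

*and there are two sequences of even kernels in $L^2$, satisfying (1.1), $\varphi_{K_n}\ge0$ and $\|K_n\|_1\le b_n$, for which respectively*

$$\liminf_{n\to\infty}\frac{S_n}{W_n}=1-\frac\pi4,\qquad\liminf_{n\to\infty}\frac{S_n}{M_n}=1-\frac{\sqrt\pi}2 .$$

**PROOF.** We choose the blocks in turn. Put $T_1=1$, and for $j\ge2$ let $T_j$ be twice the last frequency of block $j-1$. First choose $m_j$ so that

$$d_j:=\frac{2p_j^2m_j}{3\pi j}\ge jT_j^3 .$$

For an integer $n_j$, put $\alpha_j=n_j^{-1/2}$ and give block $j$ the frequencies $\sqrt{n_j}\,(j+2)^i$, $1\le i\le m_j$. Then $q_{j,1}=d_j/n_j$. Take $n_j$ larger than its predecessor, and so large that

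$$\sqrt{n_j}\ge\max(T_j,2m_j),\qquad b_{n_j}\ge3+m_j,\qquad(j+2)^{2m_j}d_j\sup_{|t|\ge\sqrt{n_j}}\ell(t)\le2^{-j},$$

and also $q_{j,1}\le q_{j-1,1}/j$ if $j\ge2$.

The requirements preceding (3.1) are met. Each product in (3.1) is at most $e^{2m_j\alpha_j}\le e$. So the series converges uniformly, and $f$ is bounded and continuous. As $m_j\ge j$, we have $x_j\le1/j$, and (3.2) yields

$$\sum_{\nu\ge2}q_{j,\nu}\le q_{j,1}/j,\qquad\sum_{i>j}\sum_{\nu\ge1}q_{i,\nu}\le Cq_{j,1}/j.\tag{3.6}$$

On the sets $B_{j,\nu}$ we have $\sqrt{n_j}\le|t|\le T_{j+1}=2\sqrt{n_j}(j+2)^{m_j}$. Block $j$ thus contributes at most $C2^{-j}$ to the integral in (3.5), which is therefore finite.

For $n=n_j$, take $\mathcal J=\{j\}$ and

$$k_0(t)=2\Lambda(t/(2T_j))-\Lambda(t/T_j).$$

This function equals 1 on $[-T_j,T_j]$. It vanishes for $|t|\ge2T_j$, and hence on $B$. Condition (i) holds because $\sqrt n\sup_B\varphi=p_j$. Condition (ii) holds because $4T_j=o(d_j)$. In (iii), the interval $[-T_j,T_j]$ contributes at most $T_j^3/n_j\le q/j$, and the rest is $O(q/j)$ by (3.6).

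The inverse transform of $k_0$ has $L^1$ norm at most 3. The other part of $K_n$ is $2\beta p_jg_j(x)\sum_{l\in I_j}\cos\omega_lx$. So $\|K_n\|_1\le3+m_j\le b_n$.

For all other $n$, take $\varphi_{K_n}(t)=\Lambda(t/\sqrt n)$, for which $\|K_n\|_1=1$. Then (1.1) holds for the whole sequence. ∎

**EXAMPLE.** Take $\ell(t)=1/\log(e+|t|)$. The density then belongs to every $L^2$ Sobolev space of order less than 1. Nevertheless, for infinitely many $n$ the shifted estimator has less than 22% of the risk of the best unshifted kernel estimator.

## 4. Conditions under Which the Gain Is Negligible

In place of the $L^1$ norm we use the smaller quantity

$$\|K\|_{1,\infty}=\sup_{\lambda>0}\lambda\,|\{|K|>\lambda\}|\le\|K\|_1 .$$

It is finite for the kernel $\sin x/(\pi x)$ as well. For real $K\in L^2$ with $0<\|K\|_{1,\infty}<\infty$, put

$$\theta=\Big(\frac{\|f\|\,\|K\|_{1,\infty}}{\|K\|}\Big)^{1/2}+n^{-1/4}.\tag{4.1}$$

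For a fixed density and a fixed kernel scaled to window width $h$, $\theta$ has order $h^{1/4}+n^{-1/4}$.

For real $g\in L^2$, write $\check g(x)=g(-x)$ and

$$\Xi g=\frac1{\sqrt n}\sum_{j=1}^n\{g(\cdot-X_j)-g*f\}.$$

The transform of $\Xi g$ is $\varphi_gZ$. We also have $K*\Xi g=g*\Xi K$ and $\|\Xi g\|\le2\sqrt n\|g\|$. The formula for the fourth moment of a sum gives

$$E(\Xi g)^4\le3(f*g^2)^2+16n^{-1}f*g^4 .$$

By integration and Young's inequality,

$$\big(E\|\Xi g\|_4^4\big)^{1/4}\le2\|f\|^{1/2}\|g\|+2n^{-1/4}\|g\|_4.\tag{4.2}$$

The next lemma controls all translations at once. Bounding a random Fourier series through a convolution factor is a device from the theory of Marcus and Pisier [7]. Here it must be used in both orders, since neither factor need be bounded.

**LEMMA 4.1.** *For $K$ as above and every real $v\in L^2$,*

$$\|f\|^{1/2}\|K\|_{4/3}\le C\theta\|K\|,\qquad E\|K*\Xi v\|_\infty\le C\theta\|K\|\,\|v\|.\tag{4.3}$$

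**PROOF.** We may assume $\|K\|=\|v\|=1$. Put $b=\|K\|_{1,\infty}$. For $g\in L^2$, let $g^*$ be the decreasing rearrangement of $|g|$. For integers $i$ put

$$g^{(i)}=g\,1\{g^*(2^{i+1})<|g|\le g^*(2^i)\},\qquad\gamma_i(g)=2^{i/2}g^*(2^i).$$

Then $g=\sum_ig^{(i)}$, the supports are disjoint, and the support of $g^{(i)}$ has measure at most $2^{i+1}$. Hence

$$\|g^{(i)}\|_p\le2\gamma_i(g)2^{i(1/p-1/2)}\quad(p\ge1).$$

Monotonicity of $g^*$ gives $\sum_i\gamma_i(g)^2\le2\|g\|^2$.

Since $K^*(2^i)\le b2^{-i}$, both $\gamma_i(K)$ and $\|\sum_{l>i}K^{(l)}\|$ are at most $C\mu_i$, where $\mu_i=\min(1,b2^{-i/2})$. Summing two geometric series gives $\sum_i2^{i/4}\mu_i\le Cb^{1/2}$. Thus $\|K\|_{4/3}\le Cb^{1/2}$, which proves the first assertion.

For the second, by continuity it suffices to treat finite partial sums of the two decompositions. We write

$$K*\Xi v=\sum_iK^{(i)}*\Xi\Big(\sum_{j\ge i}v^{(j)}\Big)+\sum_jv^{(j)}*\Xi\Big(\sum_{i>j}K^{(i)}\Big).$$

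Apply Hölder's inequality with exponents $4/3$ and $4$ to each convolution, and then (4.2). This gives

$$E\|K*\Xi v\|_\infty\le C\|f\|^{1/2}\sum_i2^{i/4}\mu_i+Cn^{-1/4}\sum_{i,j}2^{-|i-j|/4}\gamma_i(K)\gamma_j(v).$$

The double sum is bounded, by the Cauchy–Schwarz inequality for each value of $i-j$. So the right side is at most $C\theta$. ∎

We also need a one-sided orthogonality argument of Paley's type (see Pierce [9]).

**LEMMA 4.2.** *Let $\sigma\ge0$ be continuous, even and subadditive on $\mathbf R$. Let $z_1,z_2,\dots$ be finitely many real functions in $L^2$, such that $\varphi_{z_m}$ is integrable and vanishes outside $\{2^{1-m}<\sigma\le2^{2-m}\}$. Then*

$$\Big\|\sum_mz_m\Big\|_4^2\le12\sum_m\|z_m\|_4^2 .$$

**PROOF.** Let $y=z_{m+3}+z_{m+6}+\cdots$. Its transform vanishes outside $\{\sigma\le2^{-1-m}\}$. By subadditivity, the transform of $y^3$ vanishes outside $\{\sigma\le3\cdot2^{-1-m}\}$. Therefore $\int y^3z_m=0$.

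With $a=\|y\|_4$ and $b=\|z_m\|_4$, Hölder's inequality now gives

$$\|y+z_m\|_4^4\le a^4+6a^2b^2+4ab^3+b^4\le(a^2+4b^2)^2 .$$

By downward induction, the assertion holds with constant 4 for each residue class modulo 3. Adding the three classes costs a factor 3. ∎

**THEOREM 4.1.** *Let $n\ge1$, let $f\in L^2$ be a density, and let $K_n\in L^2$ satisfy $0<\|K_n\|_{1,\infty}<\infty$. With $\theta$ given by (4.1) for $K=K_n$,*

$$(1-C\theta^{1/3})M_n\le S_n\le M_n .$$

**PROOF.** The upper bound is clear. For the lower bound we may assume that $\theta$ is less than a small absolute constant. Fix $A$ and use the notation of Section 2.

By Young's inequality and (4.3),

$$\|K*f\|\le\|K\|_{4/3}\|f\|_{4/3}\le\|K\|_{4/3}\|f\|^{1/2}\le C\theta\|K\| .$$

Integrating $r_2^2$, we therefore get $\|K\|^2\le2nR$.

For real $v\in L^2$ put

$$G(v)=E\,(K*\Xi\check v)(A)=\frac1{2\pi}\int k\,\overline{\varphi_v}\,E(Z\bar U)\,dt .$$

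By (2.2), $R-E\,\mathrm{ISE}_n(A)=2G(f)/\sqrt n$. In view of (2.1), it is enough to prove

$$|G(f)|\le C\theta^{1/3}\|K\|\sqrt R.\tag{4.4}$$

Lemma 4.1 gives $|G(v)|\le C\theta\|K\|\|v\|$. If $\|K\|^2>n\|f\|^2$, then $\|f\|^2\le2R$ and (4.4) follows. So assume $\|K\|^2\le n\|f\|^2$.

*Step 1. Decomposition of $f$.* We sort the frequencies by how much the shift moves them. Let $D=A-A'$ and

$$\sigma(t)^2=E|e^{itD}-1|^2=2(1-|u|^2).$$

The function $\sigma$ is continuous, even, subadditive and less than 2. Put

$$H_0=\{|k|\le\tfrac12\},\qquad H_m=\{|k|>\tfrac12,\ 2^{1-m}<\sigma\le2^{2-m}\}\quad(m\ge1).$$

Let $v_m$ be the real function with transform $\varphi1_{H_m}$. Where $\sigma=0$, $U$ is constant and $E(Z\bar U)=0$. Hence $G(f)=\sum_{m\ge0}G(v_m)$.

On $H_0$ we have $r\ge|\varphi|^2E|k-U'|^2\ge|\varphi|^2/4$. Everywhere we have $r\ge r_3^2=\sigma^2|\varphi|^2/2$. Consequently

$$\|v_0\|^2\le4R,\qquad\sum_{m\ge1}4^{-m}\|v_m\|^2\le R.\tag{4.5}$$

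In particular $|G(v_0)|\le C\theta\|K\|\sqrt R$. It remains to bound finite sums of $G(v_m)$ over $m\ge1$.

*Step 2. Magnification of the shift.* Let $\delta=\theta^{2/3}$ and $N_m=\lceil\delta2^m\rceil$. Put

$$A_m=A'+N_mD,\qquad G_m=N_m^{-1}E\,(K*\Xi\check v_m)(A_m).$$

With $V=e^{itD}$, let $\Delta_m=V-1-(V^{N_m}-1)/N_m$. Since $E(Z\overline{U'})=0$,

$$G(v_m)-G_m=\frac1{2\pi}\int_{H_m}k\bar\varphi\,E\big(Z\,\overline{U'\Delta_m}\big)\,dt .$$

Now $\Delta_m=(V-1)N_m^{-1}\sum_{l=0}^{N_m-1}(1-V^l)$, so

$$|\Delta_m|\le|V-1|\min\{2,\ \delta2^m|V-1|\}\le(\delta2^{m+1})^{1/2}|V-1|^{3/2}.$$

Since $E|Z|^4\le C$, Hölder's inequality shows that on $H_m$

$$E|Z\Delta_m|\le C(\delta2^m)^{1/2}\sigma^{3/2}\le C\delta^{1/2}2^{-m}.$$

The sets $H_m$ are disjoint. Thus the Cauchy–Schwarz inequality and (4.5) give

$$\sum_m|G(v_m)-G_m|\le C\delta^{1/2}\|K\|\sqrt R.\tag{4.6}$$

*Step 3. Summation over the scales.* We have $\sum_mG_m=E\int K\sum_mz_m$, where

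$$z_m(x)=N_m^{-1}(\Xi\check v_m)(A_m-x).$$

The transform of $z_m$ vanishes outside $H_m$, and $|H_m|\le8\pi\|K\|^2$. So Lemma 4.2 applies to every realization.

The same bound on $|H_m|$ gives $\|v_m\|_\infty\le2\|K\|\|v_m\|$, whence $\|v_m\|_4^4\le4n\|f\|^2\|v_m\|^4$. The $L^4$ norm is not changed by the random translation, so (4.2) yields

$$E\|z_m\|_4^2\le C\delta^{-2}4^{-m}\|f\|\,\|v_m\|^2 .$$

By Hölder's inequality, Lemma 4.2, (4.5) and (4.3),

$$\Big|\sum_mG_m\Big|\le C\delta^{-1}\|K\|_{4/3}\|f\|^{1/2}\sqrt R\le C\delta^{-1}\theta\|K\|\sqrt R.\tag{4.7}$$

As $\delta^{1/2}=\delta^{-1}\theta=\theta^{1/3}$, (4.6) and (4.7) prove (4.4). ∎

**THEOREM 4.2.** *Let $f\in L^2$, and assume (1.1). Then $S_n/M_n\to1$, and hence $\liminf S_n/W_n\ge1$, under either of the following conditions:*

(a) $\|K_n\|_{1,\infty}=o(\|K_n\|)$, *which is implied by (1.2);*

(b) $\int t^2|\varphi|^2dt<\infty$, *that is $f'\in L^2$, which is implied by (1.3).*

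**PROOF.** By (1.1) and Fatou's lemma, $\|K_n\|\to\infty$, so (1.2) implies (a). Under (a), $\theta\to0$ and Theorem 4.1 applies.

Assume (b). Fix $A$, and define $D$, $\sigma$ and $G$ as above. Put $d^2=E\min(1,D^2)$. Then

$$|E(Z\bar U)|\le\sigma(t)\le(2+|t|)d .$$

Choose $t_0>0$ with $|\varphi|\ge1/2$ on $[-t_0,t_0]$. For a constant $c_f>0$,

$$4\pi R\ge\int\sigma^2|\varphi|^2\ge t_0E\Big(1-\frac{\sin t_0D}{t_0D}\Big)\ge c_fd^2 .$$

Therefore

$$|G(f)|\le C_f\sqrt R\int(2+|t|)|k\varphi|\,dt .$$

Take $T$ so large that $|\varphi|^2\le1/2$ for $|t|>T$, and put $\tau_T^2=\int_{|t|>T}(2+|t|)^2|\varphi|^2dt$. We use $|k\varphi|\le1+r_1$ for $|t|\le T$, and $|k|^2\le2nr$ for $|t|>T$. The last displayed integral is then at most $C_T(1+\sqrt R)+\tau_T\sqrt{4\pi nR}$. Hence, uniformly in $A$,

$$1-\frac{E\,\mathrm{ISE}_n(A)}R\le C_{f,T}\big\{(nM_n)^{-1/2}+n^{-1/2}\big\}+C_f\tau_T .$$

By Theorem 2.1, $nM_n\to\infty$. Let $n\to\infty$ and then $T\to\infty$. ∎

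Thus either of Takeuchi's conditions (1.2) and (1.3) excludes a first order gain over the best nonrandom shift. Theorem 3.2 shows that this is sharp. If (1.2) and (b) are both weakened by arbitrarily slow factors, the least possible value of $\liminf S_n/W_n$ is already $1-\pi/4$.

## 5. The Relative Efficiency with a Random Window Width

Let $K_h$ be the normal density with mean 0 and standard deviation $h$. Write $f_{n,h}$ and $\mathrm{ISE}_n(a,h)$ for the corresponding estimator and error. The quantity simulated in [12, (4.1)] is the mean of the ratio (5.1) below, with $\hat h_n$ chosen to minimize $\mathrm{ISE}_n(0,h)$. That choice satisfies the hypothesis of the next theorem, since $E\,\mathrm{ISE}_n(0,n^{-1/5})\to0$.

**THEOREM 5.1.** *Let $f\in L^2$, and let $\hat h_n>0$ be random window widths with $\mathrm{ISE}_n(0,\hat h_n)\to0$ in probability. Then, in probability and in mean,*

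$$\frac{\inf_a\mathrm{ISE}_n(a,\hat h_n)}{\mathrm{ISE}_n(0,\hat h_n)}\to1.\tag{5.1}$$

**PROOF.** Constants may now depend on $f$. Put

$$L(h)=\|f_{n,h}-f\|,\qquad L_*(h)=\inf_a\mathrm{ISE}_n(a,h)^{1/2},\qquad M(h)=EL(h)^2 .$$

We first locate $\hat h_n$. Since $K_h\ge0$, we have $\|f_{n,h}\|^2\ge\|K_h\|^2/n=1/(2\sqrt\pi nh)$. So $L(h)\le1$ forces $h\ge c/n$ for some $c>0$. Since $\varphi_{K_h}$ decreases in $h$,

$$\inf_{h\ge h_0}L(h)\ge\|K_{h_0}*f-f\|-n^{-1/2}\|\Xi K_{h_0}\| .$$

Hence $P(c/n\le\hat h_n\le h_0)\to1$ for each fixed $h_0>0$. We take $h_0\le1$ so small that $\|K_{h_0}\|^2\ge2\|f\|^2$.

Next fix $h\le h_0$. Put $\theta_h=h^{1/4}+n^{-1/4}$, $v=K_h*f-f$ and $Y_i=K_h(\cdot-X_i)-K_h*f$. Then $M(h)\ge\|v\|^2+\|K_h\|^2/(2n)$, and

$$L(h)^2=\|v\|^2+\frac2{\sqrt n}\langle\Xi K_h,v\rangle+\frac1{n^2}\sum_{i,j}\langle Y_i,Y_j\rangle .$$

The middle term is centred, and its mean absolute value is at most $C\theta_hM(h)$ by Lemma 4.1. Each $\|Y_i\|^2$ lies within $4\|f\|\|K_h\|$ of its mean. The variables $\langle Y_i,Y_j\rangle$, $i<j$, are centred and uncorrelated, with variance at most

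$$E\{(K_h*K_h)(X_1-X_2)\}^2\le\|f\|^2\|K_h\|^2 .$$

So the last term has mean absolute deviation at most $C\|K_h\|/n\le C\theta_hM(h)$. Combining these bounds with Theorem 4.1, we obtain

$$E|L(h)^2-M(h)|+E|L_*(h)^2-M(h)|\le C\theta_h^{1/3}M(h).\tag{5.2}$$

Fix $0<\delta<1/2$. Consider the grid of points $h_0(1+\delta)^{-i}$, $i\ge0$, that are at least $c/(2n)$. We apply Markov's inequality to (5.2) at each grid point $h$ and at $h/2$. Outside an event of probability at most $C_\delta(h_0^{1/12}+n^{-1/12}\log n)$, every grid point satisfies

$$|L(h)^2-M(h)|\le\delta M(h),\qquad|L_*(h)^2-M(h)|\le\delta M(h),\qquad L(h/2)^2\le2M(h/2).$$

Moreover, $M(h/2)\le\|v\|^2+2\|K_h\|^2/n\le4M(h)$.

Finally let $h\le h'\le(1+\delta)h$, and put $x=h^2t^2/2$. Then

$$0\le\varphi_{K_h}(t)-\varphi_{K_{h'}}(t)\le3\delta xe^{-x}\le4\delta(e^{-x/4}-e^{-x}).$$

Off the exceptional event it follows, for every grid point $h$, that

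$$\|f_{n,h'}-f_{n,h}\|\le4\delta\|f_{n,h/2}-f_{n,h}\|\le C\delta\sqrt{M(h)} .$$

Hence $L_*(h')/L(h')\ge1-C\delta$ for all $h'\in[c/n,h_0]$. Letting $n\to\infty$, then $h_0\to0$, then $\delta\to0$ proves convergence in probability. The ratio lies in $[0,1]$, so it also converges in mean. ∎

The figures 58% and 62% in [12] are therefore finite sample effects. With the normal kernel, no square integrable density keeps the relative efficiency away from 100%. The lasting gains of Section 3 use signed kernels which, like the optimal kernel of [14], depend on $f$. They measure how much error the true optimal shift can remove, and they do not supply an estimator for unknown $f$. We do not claim that the exponent $1/3$ in Theorem 4.1 is best possible.
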